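# Cooperative Online Learning: The Price of Trusting your Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative online learning, the active agent of an $N$-agent network makes a prediction, pays a loss, and shows the loss function to its neighbors. Cesa-Bianchi, Cesari, and Monteleoni gave one algorithm with regret of order $\sqrt{\alpha T}$ under stochastic activations, and another with regret of order $\sqrt{\bar\chi T}$ under adversarial activations. Here $T$ is the horizon, $\alpha$ the independence number, and $\bar\chi$ the clique-covering number. We prove that no algorithm has both guarantees, even if the agents know the network and share randomness.

With polynomially many experts, there are networks with $\bar\chi=O(\ln^3N)$ on which beating the second bound by a fixed constant factor under stochastic activations forces regret $\Omega(\sqrt{NT})$ under adversarial ones. On networks where $\bar\chi$ is an arbitrarily small power of $N$, attaining the first bound forces the worst-case regret of agents who never communicate. This holds up to constants for polynomially many experts, and up to polylogarithmic factors for two. We give matching upper bounds, and show that one extra bit per message removes the conflict up to a logarithmic factor.

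## 1 Introduction

A server or a sensor that makes predictions usually has little data of its own and much more from its neighbors. If requests reach the devices at random, the neighbors' data is representative and should be used. If not, it may be misleading. A designer rarely knows in advance which case applies, and would like one algorithm for both.

Cesa-Bianchi, Cesari, and Monteleoni [1] analyzed the two cases separately. Consider prediction with $d$ experts. When the active agents are drawn i.i.d., each agent can learn from everything it receives, and the regret is $\sqrt{\alpha T\ln d}$. Under adversarial activations this rule can have linear regret. Their remedy is to cover the network by cliques and discard all feedback that passes between cliques. The regret is then $\sqrt{\bar\chi T\ln d}$ on every sequence. Since $\bar\chi$ can be much larger than $\alpha$, we ask whether one algorithm can satisfy both bounds.

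To see the difficulty, suppose that each agent trusts its neighbors until this proves harmful. An agent that is active $T/N$ times cannot tell a harm of order $\sqrt{T/N}$ from noise, and these harms add up to $\sqrt{NT}$. A whole clique could run a much sharper test. However, its members have different neighborhoods, so they do not know what the others predicted.

We show that no algorithm gets around this obstacle. We construct networks with $\bar\chi=O(\ln^3N)$ and $\alpha=o(\bar\chi)$ on which, for $d=N^4$,

$$
\text{stochastic regret}\le\tfrac1{128}\sqrt{\bar\chi T\ln d}
\quad\Longrightarrow\quad
\text{adversarial regret}\ge\tfrac1{25}\sqrt{NT}.
$$

Thus a constant-factor improvement on the clique algorithm raises the worst-case dependence on $N$ from polylogarithmic to $\sqrt N$. When $\bar\chi$ is a small power of $N$, stochastic regret $O(\sqrt{\alpha T\ln d})$ forces adversarial regret $\Omega(\sqrt{NT\ln d})$, which agents can guarantee with no communication at all. Up to polylogarithmic factors, the same holds for two experts, that is, for linear losses on an interval.

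These bounds are essentially tight. On every network one can keep the stochastic rate and have adversarial regret $O(\sqrt{NT\ln(dN)})$. If the active agent may attach one bit to its feedback, this becomes $O(\sqrt{\bar\chi T\ln(d\bar\chi)})$.

Our main contributions are the two lower bounds (Theorems 1 and 2). The upper bounds (Theorem 3) apply a known aggregation method.

## 2 Related Works

The closest work is [1]. Its linear lower bound concerns algorithms with an *oblivious network interface*, which ignore both the graph and the source of their feedback. Ours apply to every algorithm that does well under stochastic activations, whatever it knows. The stochastic analysis was extended to semi-bandits [2] and to feedback graphs [3]. Achddou, Cesa-Bianchi, and Laforgue [4] treat both activation models, in a richer protocol where agents fetch their neighbors' models. Gatmiry and Schneider [5] and Li and Li [6] study worst-case regret when each round observes a prescribed set of other rounds. We know of no earlier lower bound that links the two activation models for unrestricted algorithms.

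Simultaneous guarantees for stochastic and adversarial *losses* have been studied since Bubeck and Slivkins [7], and impossibility results are known for bandits [8] and best-arm identification [9]. In our problem the losses are adversarial in both worlds, and only the activations change. The cost of favoring one expert over another was analyzed by Even-Dar et al. [10] and Koolen [11]. Theorem 3 uses the asymmetric Prod update of [10], in the form given by Sani, Neu, and Lazaric [12].

Our lower bounds borrow two statistical techniques. Theorem 1 hides a signal among many coordinates by the second-moment argument of detection theory [13]. Theorem 2 uses perturbations with no low-degree Hermite components, which are nearly invisible from weakly correlated directions. This idea underlies the statistical query lower bounds of Diakonikolas, Kane, and Stewart [14].

## 3 Preliminaries and definitions

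Let $G=(V,E)$ be an undirected graph on $N$ agents, and let $\mathcal N_v$ consist of $v$ and its neighbors. We write $\alpha$ for the largest size of an independent set. A *clique cover* is a partition of $V$ into cliques, and $\bar\chi$ is the smallest number of parts in one.

We use the protocol of [1] with $d\ge2$ experts and one active agent per round. For $t=1,\dots,T$:

1. agent $v_t$ predicts a probability vector $x_t$ over the experts;
2. the network pays $\ell_t\cdot x_t$, where $\ell_t\in[0,1]^d$;
3. every agent in $\mathcal N_{v_t}$ receives $(t,v_t,\ell_t)$.

The *view* at time $t$ consists of $t$, $v_t$, and everything that $v_t$ has received so far. A *strategy* is any measurable rule mapping the view and a shared random seed to a prediction. It may depend on $G$, $d$, and $T$. The network regret is

$$
R_T=\sum_{t=1}^T\ell_t\cdot x_t-\min_j\sum_{t=1}^T\ell_t(j).
$$

We attach two numbers to a strategy.

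- $R^{\rm sto}$ is the supremum of $\mathbb E[R_T]$ over fixed loss sequences and distributions $q$ on $V$, when the $v_t$ are drawn i.i.d. from $q$.
- $R^{\rm adv}$ is the supremum of $\mathbb E[R_T]$ over fixed sequences $(v_t,\ell_t)_{t\le T}$.

By averaging, $\mathbb E[R_T]\le R^{\rm adv}$ for every random sequence drawn independently of the seed. In particular, $R^{\rm sto}\le R^{\rm adv}$. If the activations are i.i.d. and independent of the random losses, then $\mathbb E[R_T]\le R^{\rm sto}$.

Averaging each prediction over the seed changes neither number, so in the lower bounds we take the strategy to be deterministic. They use the stochastic guarantee only for uniform $q$.

## 4 Hedge on Neighborhoods and on Cliques

The Hedge algorithm, with learning rate $2\sqrt{(\ln d)/i}$ at its $i$-th step, has regret at most $\sqrt{n\ln d}$ after $n$ steps, for every $n$ [15, Chapter 2]. We recall the two ways in which [1] runs it on a network.

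Let $y_t$ be the prediction of Hedge run on all the losses that $v_t$ has received. Under stochastic activations, the argument of [1, Theorem 2] gives

$$
\mathbb E\sum_t\ell_t\cdot y_t-\min_j\sum_t\ell_t(j)\le\sqrt{\alpha T\ln d}. \tag{1}
$$

Indeed, put $Q_v=\sum_{u\in\mathcal N_v}q_u$ for $v$ in the support of $q$. Against a fixed expert, the expected regret of $v$ on its active rounds is $q_v/Q_v$ times that on the rounds it observes. It is therefore at most $q_v\sqrt{T\ln d/Q_v}$. Now use Cauchy–Schwarz and $\sum_vq_v/Q_v\le\alpha$ [1, Lemma 2].

Given a clique cover with $M$ parts, let $z_t$ be the prediction of Hedge run on the past rounds whose active agent lies in the same part as $v_t$. Summing over the parts as in [1, Theorem 6], every sequence satisfies

$$
\sum_t\ell_t\cdot z_t-\min_j\sum_t\ell_t(j)\le\sqrt{MT\ln d}. \tag{2}
$$

The cover by singletons has $M=N$ and uses no communication.

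## 5 Lower Bound for Many Experts

In this section we prove a trade-off that holds on every graph, in terms of the largest overlap between two neighborhoods.

The idea is to give each agent a private decoy: an expert that does well when the agent's neighbors are active and badly when the agent itself is. The agent has too few rounds of its own to notice. Every other agent sees too little of the decoy's success to pick it out among the $d$ experts. Each view then resembles a stochastic instance with a single good expert, and the stochastic guarantee forces the agents to follow their decoys.

**Theorem 1.** *Suppose that $|\mathcal N_v\cap\mathcal N_w|\le\kappa N$ for all $v\ne w$. Let $d\ge N^4$, $\kappa N\ge64\ln d$, $T\ge N\ln N$, and $1/N\le\rho\le1/16$. Then, for every strategy,*

$$
R^{\rm sto}\le\frac\rho4\sqrt{\frac{T\ln d}{\kappa}}
\quad\Longrightarrow\quad
R^{\rm adv}\ge\frac1{25}\sqrt{NT\ln\frac1\rho}.
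$$

*Proof.* Set

$$
\varepsilon=\frac12\sqrt{\frac{\ln d}{\kappa T}},\qquad
\delta=\frac14\sqrt{\frac{N\ln(1/\rho)}{T}},\qquad
m=\Big\lfloor\frac dN\Big\rfloor.
$$

The hypotheses give $N\ge16$, $\delta\le1$, and $\varepsilon\le\delta/4$.

We define two random instances. In both, the activations are i.i.d. uniform and $\ell_t(j)=(1-g_t(j))/2$. The *gains* $g_t(j)\in\{-1,1\}$ are independent given the activations and some hidden variables, which are drawn independently of the activations.

Under $\mathbb P$, a hidden expert $J$ is drawn uniformly. Its gains have mean $\varepsilon$, and all other gains have mean zero. The losses are independent of the activations, so $R^{\rm sto}\ge\frac\varepsilon2\sum_t\mathbb E[1-x_t(J)]$. Hence

$$
\pi:=\frac1T\sum_t\mathbb E[1-x_t(J)]\le\rho. \tag{3}
$$

Under $\mathbb P'$, we draw disjoint blocks $(\mathcal B_w)_{w\in V}$ of $m$ experts uniformly at random. We then draw a uniform decoy $j_w\in\mathcal B_w$, independently for each $w$. The gain $g_t(j_w)$ has mean $\mu_w(v_t)$, where

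$$
\mu_w(u)=\begin{cases}-\delta&\text{if }u=w,\\ \varepsilon&\text{if }u\in\mathcal N_w\setminus\{w\},\\0&\text{otherwise.}\end{cases}
$$

All other gains have mean zero. Let $\pi'=\frac1T\sum_t\mathbb E'[1-x_t(j_{v_t})]$. We claim that $\pi'\le1/2$.

Fix $t$ and condition on $v_t=v$. Under $\mathbb P'$, put $J=j_v$. Under $\mathbb P$, add blocks drawn from their conditional law given $j_v=J$. The activations, the blocks, and $J$ now have the same joint law in both instances, and we condition on them. The gains visible to $v$ are then independent across blocks, and the experts outside the blocks behave identically in the two instances. So the Kullback–Leibler divergence of the view under $\mathbb P'$ from the view under $\mathbb P$ is a sum over blocks. We bound the terms using $\mathrm{KL}\le\chi^2$.

In $\mathcal B_v$, the laws differ only at the entries $g_s(J)$ with $s<t$ and $v_s=v$. Each contributes at most $(\delta+\varepsilon)^2/(1-\varepsilon^2)\le2\delta^2$. Averaged over the activations, the total is at most $2\delta^2T/N=\frac18\ln(1/\rho)$.

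In $\mathcal B_w$ with $w\ne v$, the gains are fair signs under $\mathbb P$. The likelihood ratio is

$$
\frac1m\sum_{j\in\mathcal B_w}L_j,\qquad
L_j=\prod_{s<t:\,v_s\in\mathcal N_v}\big(1+\mu_w(v_s)g_s(j)\big).
$$

Under $\mathbb P$ the $L_j$ are independent with mean one. The $\chi^2$ divergence is the variance of their average, so it is at most $\frac1m\prod_{s<t:\,v_s\in\mathcal N_v}(1+\mu_w(v_s)^2)$. Its average over the i.i.d. activations is at most

$$
\frac1m\exp\Big(\kappa\varepsilon^2T+\frac{\delta^2T}N\Big)\le\frac{2N}{d}\,d^{1/4}N^{1/16}.
$$

Since $d\ge N^4$, these blocks together contribute at most $2N^{-15/16}\le\frac18\ln(1/\rho)$.

The divergence between the two laws of the pair (view, $J$) is therefore at most $\frac14\ln(1/\rho)$. Given this pair, toss a coin with bias $1-x_t(J)$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing, convexity over $t$ and $v$, and (3) give

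$$
\tfrac14\ln(1/\rho)\ge\mathrm{kl}(\pi',\pi)\ge\pi'\ln(1/\rho)-\ln2.
$$

As $\rho\le1/16$, the claim follows.

Under $\mathbb P'$, the active agent's decoy has mean gain $-\delta$, and every other expert has mean gain at most $\varepsilon$. The expected gain of the network is thus at most

$$
\big(-\delta(1-\pi')+\varepsilon\pi'\big)T\le-\tfrac38\delta T.
$$

An expert that is nobody's decoy has expected gain zero. Hence $\mathbb E'[R_T]\ge\frac3{16}\delta T=\frac3{64}\sqrt{NT\ln(1/\rho)}$. ∎

Note that the activations are i.i.d. uniform even under $\mathbb P'$. The adversary only lets the distribution of the loss depend on who is active.

We now need graphs in which $\alpha\ll\bar\chi\ll N$ and $1/\kappa$ is of order $\bar\chi$. Part (c) of the next lemma is used only for two experts. Throughout, $\|\cdot\|$ is the operator norm.

**Lemma 1.** *Let $k$ divide $N$, with $16\le k\le N/(100\ln N)$, and put $p=k^{-1/2}$. There is a graph $G_{N,k}$, partitioned into $k$ cliques of size $N/k$ called cells, with the following properties.*

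*(a) $|\mathcal N_v|\le3pN$ and $|\mathcal N_v\cap\mathcal N_w|\le4N/k$ for all $v\ne w$.*

*(b) $\alpha\le4\sqrt k\ln N$ and $k/4\le\bar\chi\le k$.*

*(c) Let $A_{uv}=\mathbb I\{uv\in E\}-p$ if $u$ and $v$ lie in different cells, and $A_{uv}=0$ otherwise. Then $\|A\|\le8\sqrt{pN\ln N}$. For each $w$, the principal submatrix of $A$ on $\mathcal N_w\setminus\{w\}$ has norm at most $8p\sqrt{N\ln N}$.*

*Proof.* Join each pair of vertices in different cells independently with probability $p$. Let $n=N/k=p^2N\ge100\ln N$.

A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. We apply this to $|\mathcal N_v|$ with $\mu=3pN/2$. For $v,w$ in the same cell, we apply it to $|\mathcal N_v\cap\mathcal N_w|$ with $\mu=2n$. For $v,w$ in different cells, we apply it to $|(\mathcal N_v\cap\mathcal N_w)\setminus\{v,w\}|$ with $\mu=3n/2$. By a union bound, (a) fails with probability at most $1/N$.

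For $s=\lceil3\ln N/p\rceil+1$, the expected number of independent sets of size $s$ is at most $(Ne^{-p(s-1)/2})^s\le1/N$. This bounds $\alpha$. The cells give $\bar\chi\le k$. Under (a), every clique has at most $4N/k$ vertices, so $\bar\chi\ge k/4$.

For (c) we use the matrix Bernstein inequality [16]. If the $X_i$ are independent centered symmetric matrices of size at most $N$, with $\|X_i\|\le1$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$, then

$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\sigma^2+2x/3}\Big).
$$

If $\sigma^2\le3u$ and $u\ge\ln N$, the right-hand side is at most $2N^{-4}$ at $x=8\sqrt{u\ln N}$. The submatrix of $A$ on a fixed set $S$ is such a sum, with one term per pair and $\sigma^2=p|S|$. For $A$ itself, take $u=pN$. For $\mathcal N_w\setminus\{w\}$, condition on the edges at $w$, and take $u=p^2N$ when $|\mathcal N_w|\le3pN$. The failure probabilities sum to less than one. ∎

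**Corollary 1.** *Let $G=G_{N,k}$, $d=N^4$, and $T\ge N^2$. Fix $L\ge1$ and $\nu\in(0,1)$, and let $N$ be large enough in terms of $L$ and $\nu$. Every strategy satisfies the following.*

1. *If $R^{\rm sto}\le\frac1{128}\sqrt{\bar\chi T\ln d}$, then $R^{\rm adv}\ge\frac1{25}\sqrt{NT}$.*
2. *If $k\ge\ln^3N$ and $R^{\rm sto}\le L\sqrt{\alpha T\ln d}$, then $R^{\rm adv}\ge\frac1{25}\sqrt{NT}$.*
3. *If $k\ge N^\nu$ and $R^{\rm sto}\le L\sqrt{\alpha T\ln d}$, then $R^{\rm adv}\ge\frac1{125}\sqrt{\nu NT\ln d}$.*

*Proof.* Theorem 1 applies with $\kappa=4/k$, and its premise reads $R^{\rm sto}\le\frac\rho8\sqrt{kT\ln d}$. For part 1, take $\rho=1/16$. For parts 2 and 3, use Lemma 1(b) and take $\rho=16Lk^{-1/4}\sqrt{\ln N}$, which is at least $1/N$ and tends to zero. In part 3, $\ln(1/\rho)\ge\frac\nu5\ln N=\frac\nu{20}\ln d$ for large $N$. ∎

Taking $N$ and $k$ to be powers of two gives networks with $\bar\chi=\Theta(\ln^3N)$ in part 2 and $\bar\chi=\Theta(N^\nu)$ in part 3. Since $R^{\rm sto}\le R^{\rm adv}$ and $\bar\chi\ln d\le N$, part 1 also shows that every strategy has $R^{\rm adv}>\frac1{128}\sqrt{\bar\chi T\ln d}$. So on these networks the clique algorithm is worst-case optimal up to a constant.

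## 6 Lower Bound for Two Experts

The decoys above need many experts to hide among. With two experts, we use instead the fact that predictions are bounded. An agent with small stochastic regret must move from one expert to the other as the bias in its neighbors' data crosses a narrow interval. A bounded function that does so has large derivatives of every order. The adversary can therefore punish a high-degree component of the agent's response. Another agent, who sees only a small part of the same data, is almost blind to that component.

**Theorem 2.** *For every integer $r\ge2$ there is $c_r>0$ such that the following holds. Let $G=G_{N,k}$ with $k^r\ge N^4$. Let $d=2$, $T\ge N^2$, and $1\le\lambda\le10^{-5}k^{1/4}$. Then, for every strategy,*

$$
R^{\rm sto}\le\lambda k^{1/4}\sqrt T
\quad\Longrightarrow\quad
R^{\rm adv}\ge\frac{c_r\sqrt{NT}}{(\lambda\sqrt{\ln N})^{r+1}}-\sqrt{kT}.
$$

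The proof is in Appendix A. To apply the theorem, fix $\nu\in(0,1)$ and $L\ge1$. Take $N^\nu\le k\le2N^\nu$, $r=\lceil4/\nu\rceil$, and $\lambda=2L\sqrt{\ln N}$. By Lemma 1(b), $\bar\chi\le2N^\nu$ and, for large $N$,

$$
R^{\rm sto}\le L\sqrt{\alpha T}
\quad\Longrightarrow\quad
R^{\rm adv}=\Omega\Big(\frac{\sqrt{NT}}{(\ln N)^{r+1}}\Big).
$$

Prediction with two experts is linear optimization on an interval. Every compact convex set with more than one point projects linearly onto an interval. After rescaling the losses, the bound therefore holds for online convex optimization on every such decision set.

## 7 Upper Bounds

We now combine the two algorithms of Section 4. Each part of a clique cover keeps one weight, which starts heavily in favor of $y_t$. To update it, the members need an estimate of how $y_t$ compared with $z_t$, and one bit provides this.

**Theorem 3.** *Let $G$ be any graph with a clique cover of $M$ parts, and let $T\ge4M\ln(1+M)$. If the active agent may attach one bit to its feedback, there is a strategy with*

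$$
R^{\rm sto}\le3\sqrt{\alpha T\ln d},\qquad
R^{\rm adv}\le\sqrt{MT\ln d}+2\sqrt{MT\ln(1+M)}.
$$

*For the cover by singletons, no bit needs to be sent.*

*Proof.* Let $\eta=\sqrt{M\ln(1+M)/T}\le1/2$. Each part has a weight $\omega$, initially $1/M$. The active agent uses the weight of its part to predict

$$
x_t=(1-a_t)y_t+a_tz_t,\qquad a_t=\frac{\omega}{1+\omega}.
$$

It then computes $\Delta_t=\ell_t\cdot(y_t-z_t)\in[-1,1]$ and sends a random sign $\widehat\Delta_t$ with mean $\Delta_t$. All members of its part multiply $\omega$ by $1+\eta\widehat\Delta_t$. If the part is a singleton, nobody else needs the sign.

The update multiplies $1+\omega$ by $1+\eta a_t\widehat\Delta_t$. Consider a part with final weight $\omega^*$, and let the sums below run over its rounds. Using $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$,

$$
\eta\sum_ta_t\widehat\Delta_t\ge\ln\frac{1+\omega^*}{1+1/M}
\ge\max\Big\{-\frac1M,\ \sum_t(\eta\widehat\Delta_t-\eta^2)-\ln(1+M)\Big\}.
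$$

Summing over the parts and taking expectations gives

$$
\mathbb E\sum_{t=1}^Ta_t\Delta_t\ge-\frac1\eta,\qquad
\mathbb E\sum_{t=1}^T(1-a_t)\Delta_t\le\eta T+\frac{M\ln(1+M)}\eta.
$$

Now $\ell_t\cdot x_t=\ell_t\cdot y_t-a_t\Delta_t=\ell_t\cdot z_t+(1-a_t)\Delta_t$. The result follows from (1), (2), and $1/\eta\le2\sqrt{T\ln d}$. ∎

With $M=N$ this is a strategy in the original protocol. It matches part 3 of Corollary 1 up to a constant, and parts 1 and 2 up to a factor $O(\sqrt{\ln N})$ when $k\ge\ln^3N$. With the extra bit and $M=\bar\chi\le d$, it attains both bounds of [1] up to constants.

## 8 Conclusions

We showed that the stochastic and adversarial guarantees of cooperative online learning cannot be merged. On our networks, an algorithm that attains the stochastic rate gives up essentially all the worst-case benefit of communication. The cause is that agents see their neighbors' losses but cannot tell how their neighbors' predictions fared. One bit per round supplies this information.

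In our examples $\bar\chi$ is about $\alpha^2$, so the lower bounds cover stochastic regret up to order $\alpha\sqrt{T\ln d}/\ln N$. We do not know whether, in the original protocol and on every network, stochastic regret $O(\alpha\sqrt{T\ln d})$ is compatible with adversarial regret $\mathrm{poly}(\bar\chi,\ln N)\sqrt{T\ln d}$.

## References

[1] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. *ALT*, 2020. arXiv:1901.08082.

[2] R. Della Vecchia and T. Cesari. An efficient algorithm for cooperative semi-bandits. *ALT*, 2021.

[3] N. Cesa-Bianchi, T. Cesari, and R. Della Vecchia. Cooperative online learning with feedback graphs. *TMLR*, 2024.

[4] J. Achddou, N. Cesa-Bianchi, and P. Laforgue. Multitask online learning: Listen to the neighborhood buzz. *AISTATS*, 2024.

[5] K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. *COLT*, 2024.

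[6] S. Li and J. Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.

[7] S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

[8] P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

[9] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

[10] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

[11] W. Koolen. The Pareto regret frontier. *NIPS*, 2013.

[12] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.

[13] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

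[14] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[15] S. Bubeck. *Introduction to Online Optimization*. Lecture notes, Princeton University, 2011.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[17] A. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval (1939). *AMS Translations*, Series 1, vol. 2, 1962.

## A Two Experts: Proof of Theorem 2

We begin with a standard fact about Gaussian vectors.

**Lemma 2.** *Let $X$ and $Y$ be jointly Gaussian centered vectors, each with identity covariance. Suppose their cross-covariance $C$ satisfies $\|C\|\le\varrho$, where $0<\varrho\le1$. If $f$ is square integrable and its Hermite expansion has no terms of degree below $j$, then $\|\mathbb E[f(X)\mid Y]\|_2\le\varrho^j\|f(X)\|_2$.*

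*Proof.* We can realize $X=\varrho X'+\sqrt{1-\varrho^2}X''$, where $X'$ and $X''$ are standard Gaussian, $(X',Y)$ has cross-covariance $C/\varrho$, and $X''$ is independent of $(X',Y)$. By Mehler's formula, averaging over $X''$ multiplies the Hermite component of degree $i$ by $\varrho^i$. Conditioning the result on $Y$ does not increase its norm. ∎

We also use Kolmogorov's inequality for derivatives [17]: a bounded function $\Psi$ on $\mathbb R$ with bounded derivatives up to order $r\ge2$ satisfies

$$
\|\Psi'\|_\infty\le\frac\pi2\,\|\Psi\|_\infty^{1-1/r}\,\|\Psi^{(r)}\|_\infty^{1/r}. \tag{4}
$$

*Proof of Theorem 2.* We use the losses $\ell_t=\big(\frac{1-g_t}2,\frac{1+g_t}2\big)$ with $g_t\in\{-1,1\}$. We identify a prediction with the difference $x_t\in[-1,1]$ of its two coordinates, so that

$$
2R_T=\max_{e\in\{-1,1\}}\sum_t(e-x_t)g_t.
$$

Each $g_t$ will be the sign of a real variable $\gamma_t$. Recall that $p=k^{-1/2}$, and set

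$$
\varepsilon=\frac{400\lambda}{\sqrt{pT}},\qquad
\tau=\Big\lfloor\frac{10^{-4}}{p\varepsilon^2}\Big\rfloor,\qquad
b=\big\lceil10\sqrt{\tau/N}\,\big\rceil.
$$

The hypotheses give

$$
R^{\rm sto}\le\frac{\varepsilon T}{400},\qquad
\frac{\varepsilon^2T}k\le1.6\cdot10^{-5},\qquad
N\le\tau\le T,\qquad
\frac\tau b\ge\frac{\sqrt{N\tau}}{11}\ge\frac{\sqrt{NT}}{10^{6}\lambda}. \tag{5}
$$

In particular $\varepsilon\le1$, so the sign of a unit-variance Gaussian with mean $\varepsilon$ has expectation in $[\varepsilon/2,\varepsilon]$.

**Step 1: some agents respond to data from other cells.** A *configuration* consists of an activation sequence, a window $I$ of $\tau$ consecutive rounds, and a union $U$ of cells. For $t\in I$, let $\sigma_t=1$ if all partial sums of $(g_s:s\in I,\ s<t,\ v_s=v_t)$ lie in $(-b,b)$, and let $\sigma_t=0$ otherwise. This is a function of the view.

Given a configuration, let $\mathbb P_{\theta,\theta'}$ make the $\gamma_s$ independent unit-variance Gaussians. Before $I$, the mean is $\theta$ if $v_s\in U$ and $\theta'$ if $v_s\notin U$. From the start of $I$ onward, the mean is zero. Define

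$$
m(\theta,\theta')=\frac1\tau\sum_{t\in I:\,v_t\notin U}\mathbb E_{\theta,\theta'}[\sigma_tx_t].
$$

We claim that, for some $\theta'\in\{-\varepsilon,\varepsilon\}$, there is a configuration in which every agent is active at most $2T/N$ times and

$$
m(\varepsilon,\theta')-m(-\varepsilon,\theta')\ge\tfrac14. \tag{6}
$$

Draw a configuration by three independent choices. The activations are i.i.d. uniform. The window is uniform among the first $\lfloor T/\tau\rfloor$ disjoint windows, which cover at least half of the rounds. Each cell belongs to $U$ with probability $1/2$. Let $t$ be uniform in $I$, and let $F(\theta,\theta')$ be the overall mean of $\sigma_tx_t$ given $v_t\notin U$. The average of $m$ over configurations is then $F/2$.

Suppose first that all $T$ Gaussians have mean $\varepsilon$. This is a stochastic instance, so $\frac\varepsilon2\sum_s\mathbb E[1-x_s]\le2R^{\rm sto}$. By (5), our random round has $\mathbb E[x_t]\ge0.98$.

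Passing to $\mathbb P_{\varepsilon,\varepsilon}$, in which $U$ plays no role, changes the view only in the rounds of $I$. By Lemma 1(a), at most $3p\tau$ of these are visible on average, so the divergence is at most $3p\tau\varepsilon^2/2\le1.5\cdot10^{-4}$. By Pinsker's inequality, the mean of $x_t$ changes by at most $0.02$. The maximal inequality for sums of fair signs shows that $\sigma_t=0$ with probability at most $\tau/(Nb^2)\le0.01$. The same argument applies to $-\varepsilon$, and we get

$$
F(\varepsilon,\varepsilon)\ge0.95,\qquad F(-\varepsilon,-\varepsilon)\le-0.95.
$$

Next, given $v_t\notin U$, complement $U$ among the cells not containing $v_t$. This preserves the law of $U$. It turns $\mathbb P_{\varepsilon,-\varepsilon}$ into $\mathbb P_{-\varepsilon,\varepsilon}$, except for the means in the cell of $v_t$. That cell has at most $T/k$ earlier rounds on average, so the divergence is at most $2\varepsilon^2T/k$. By (5) and Pinsker's inequality, $|F(\varepsilon,-\varepsilon)-F(-\varepsilon,\varepsilon)|\le0.02$. Therefore

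$$
\sum_{\theta'\in\{-\varepsilon,\varepsilon\}}\big(F(\varepsilon,\theta')-F(-\varepsilon,\theta')\big)\ge1.88.
$$

For one value of $\theta'$, the left-hand side of (6) thus has average at least $0.47$. It never exceeds $2$. The probability that some agent is active more than $2T/N$ times is at most $Ne^{-T/(3N)}\le0.1$. This proves the claim. From now on, the configuration and $\theta'$ are fixed.

**Step 2: the response has a high-degree component.** Let $D$ be the set of rounds $s$ before $I$ with $v_s\in U$, and let $D_v=\{s\in D:v_s\in\mathcal N_v\}$. Define a matrix $B$, with rows $v\notin U$ and columns $s\in D$, by

$$
B_{vs}=\frac{A_{v,v_s}}{\sqrt{512\,pT\ln N}}.
$$

Repeating each column of a matrix at most $2T/N$ times multiplies its norm by at most $\sqrt{2T/N}$. For $w\notin U$, let $S_w=\mathcal N_w\setminus(U\cup\{w\})$, and let $B[S_w,D_w]$ be the corresponding submatrix. Lemma 1(c) gives

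$$
\|B\|\le\tfrac12,\qquad\|B[S_w,D_w]\|\le\tfrac12\sqrt p. \tag{7}
$$

Under $\mathbb P_{\theta,\theta'}$, the vector $\xi=(\gamma_s-\theta)_{s\in D}$ is standard Gaussian. With a fresh standard Gaussian vector $\zeta$, put

$$
W=B\xi+(\mathrm{Id}-BB^\top)^{1/2}\zeta.
$$

The coordinates $W_v$, for $v\notin U$, are independent standard Gaussians. The pair $(W,\xi)$ is independent of $(\gamma_s)_{s\notin D}$.

For $v\notin U$, let $f_v=\sum_{t\in I:\,v_t=v}\sigma_tx_t$. Among the rounds of $D$, it depends only on those in $D_v$. For every $s\in D_v$, the covariance of $\xi_s$ and $W_v$ has the same value

$$
\beta=\frac{1-p}{\sqrt{512\,pT\ln N}}.
$$

So on $D_v$ we have $\gamma_s=\theta+\beta W_v+\xi_s^\perp$, where the vector $\xi^\perp$ is independent of $W_v$ and its law does not depend on $\theta$. Consequently there is a single function $\Phi:\mathbb R\to[-1,1]$ such that, for all $\theta$ and $y$,

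$$
\frac1\tau\sum_{v\notin U}\mathbb E_{\theta,\theta'}[f_v\mid W_v=y]=\Phi(\theta/\beta+y).
$$

Let $\varphi_a$ be the centered Gaussian density of variance $a$, and let $\Psi=\Phi*\varphi_{1/2}$. Then $|\Psi|\le1$, all derivatives of $\Psi$ are bounded, and $m(\theta,\theta')=(\Psi*\varphi_{1/2})(\theta/\beta)$. By (6), $\|\Psi'\|_\infty\ge\beta/(8\varepsilon)$. By (4), some $\theta\in\mathbb R$ satisfies

$$
|\Psi^{(r)}(\theta/\beta)|\ge\Big(\frac\beta{13\varepsilon}\Big)^r.
$$

Fix this $\theta$ and write $\mathbb P=\mathbb P_{\theta,\theta'}$.

The ratio $\varphi_{1/2}^{(r)}/\varphi_1$ is a polynomial times $e^{-y^2/2}$, so it is bounded. Let $h=\pm c\,\varphi_{1/2}^{(r)}/\varphi_1$, where $c>0$ depends only on $r$ and makes $|h|\le1$. Integration by parts gives $\int y^ih(y)\varphi_1(y)\,dy=0$ for $0\le i<r$. Thus $h$ has no Hermite terms of degree below $r$. For the right choice of sign,

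$$
\frac1\tau\sum_{v\notin U}\mathbb E[f_vh(W_v)]=c\,|\Psi^{(r)}(\theta/\beta)|\ge\frac{c_r'}{(\lambda\sqrt{\ln N})^r}, \tag{8}
$$

where $c_r'>0$ depends only on $r$.

**Step 3: the adversarial instance.** For $v\notin U$, let

$$
\psi_v=\frac1b\sum_{t\in I:\,v_t=v}\sigma_tg_t,\qquad
\Gamma_v=\sum_{t\in I:\,v_t=v}x_tg_t.
$$

Here $b\psi_v$ is a simple random walk stopped at $\pm b$, so $|\psi_v|\le1$. Under $\mathbb P$, each $\psi_v$ is centered and depends only on the signs of $v$'s own rounds in $I$. The $\psi_v$ are therefore independent of each other and of $W$, and

$$
d\mathbb P'=\prod_{v\notin U}\big(1-h(W_v)\psi_v\big)\,d\mathbb P
$$

defines a probability measure. We bound the regret under $\mathbb P'$ against a sign $e$ with $e\theta\ge0$.

- The rounds before $I$ keep their law. Those in $D$ have $\mathbb E'[(e-x_t)g_t]\ge0$, and the others have $\mathbb E'[(e-x_t)g_t]\ge-2\varepsilon$.
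- If $t$ comes after $I$, or if $t\in I$ and $v_t\in U$, then $g_t$ remains a fair sign independent of the past. Such a round contributes zero.
- If $t\in I$ and $v_t=v\notin U$, then $\mathbb E'[g_t]=-\mathbb E[h(W_v)]\,\mathbb E[g_t\psi_v]=0$.

Hence

$$
2R^{\rm adv}\ge-\sum_{w\notin U}\mathbb E'[\Gamma_w]-2\varepsilon T. \tag{9}
$$

**Step 4: no agent sees the attack on the others.** Fix $w\notin U$. Let $\mathcal G_w$ be the $\sigma$-algebra generated by $W_w$ and all $\gamma_s$ with $v_s\in\mathcal N_w$. Both $\Gamma_w$ and $\psi_w$ are $\mathcal G_w$-measurable, so

$$
\mathbb E'[\Gamma_w]=\mathbb E\big[\Gamma_w\big(1-h(W_w)\psi_w\big)\Lambda_w\big],\qquad
\Lambda_w=\mathbb E\Big[\prod_{v\notin U\cup\{w\}}\big(1-h(W_v)\psi_v\big)\ \Big|\ \mathcal G_w\Big].
$$

Expand the product. A term containing some $v\notin\mathcal N_w$ vanishes, because $\psi_v$ is centered and independent of everything else involved. With $Y=(W_w,(\xi_s)_{s\in D_w})$, we obtain

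$$
\Lambda_w-1=\sum_{\varnothing\ne S\subseteq S_w}(-1)^{|S|}\Big(\prod_{v\in S}\psi_v\Big)\,\mathbb E\Big[\prod_{v\in S}h(W_v)\ \Big|\ Y\Big].
$$

These terms are orthogonal in $L^2(\mathbb P)$, since the $\psi_v$ are centered and independent of each other and of $Y$.

By (7), the covariance matrix of $Y$ is at least $\mathrm{Id}/2$. The vector $(W_v)_{v\in S_w}$ is uncorrelated with $W_w$, so by (7) its cross-covariance with $Y$ has norm at most $\sqrt p/2$. After $Y$ is normalized to identity covariance, this norm is at most $\sqrt p$. The function $\prod_{v\in S}h(W_v)$ is bounded by one and has no Hermite terms of degree below $r|S|$. Lemma 2 and $p^r\le N^{-2}$ now give

$$
\|\Lambda_w-1\|_2^2\le\sum_{\varnothing\ne S\subseteq S_w}p^{r|S|}\le(1+p^r)^N-1\le\frac2N.
$$

Let $n_w$ be the number of rounds of $I$ in which $w$ is active. Under $\mathbb P$, each $g_t$ with $t\in I$ is a fair sign independent of $W$ and the past. Hence

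$$
\mathbb E[\Gamma_w]=0,\qquad\mathbb E[\Gamma_w^2]\le n_w,\qquad
\mathbb E[\Gamma_w\psi_wh(W_w)]=\frac1b\,\mathbb E[f_wh(W_w)].
$$

Writing $\Lambda_w=1+(\Lambda_w-1)$ and applying Cauchy–Schwarz,

$$
\mathbb E'[\Gamma_w]\le-\frac1b\,\mathbb E[f_wh(W_w)]+2\sqrt{\frac{2n_w}N}.
$$

Since $\sum_w\sqrt{n_w}\le\sqrt{N\tau}$, the error terms add up to at most $3\sqrt T$. Together with (8) and (9), this yields

$$
2R^{\rm adv}\ge\frac\tau b\cdot\frac{c_r'}{(\lambda\sqrt{\ln N})^r}-2\varepsilon T-3\sqrt T.
$$

By (5) and $k\ge16$, we have $\tau/b\ge10^{-6}\sqrt{NT}/\lambda$ and $2\varepsilon T+3\sqrt T\le2\sqrt{kT}$. The theorem follows. ∎
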